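# A Short Proof of the Margin Bounds for Combinatorial and Non-decomposable Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization guarantees for ExactBoost rest on three margin theorems, for the AUC, Kolmogorov-Smirnov and precision at k losses. This paper deduces all three from one lemma, whose proof is a single supermartingale argument. The only result quoted is Hoeffding's lemma. The hardest case, precision at k, reduces to a comparison of true and false positives that requires no estimate of a quantile. The resulting bounds imply the original ones with their stated constants. For precision at k, they also remove the lower bound on the margin and replace an error term of order $n^{-1/4}$ by one of order $n^{-1/2}$.

## 1 INTRODUCTION

Classifiers are often judged by losses that are not averages over sample points. The area under the ROC curve (AUC) compares pairs of points, the Kolmogorov-Smirnov loss (KS) optimizes a threshold over the whole sample, and precision at k (P@k) places its threshold at a sample quantile. Classical margin theory concerns averages, so it does not directly cover any of them.

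Csillag et al. (2022) introduced ExactBoost to minimize such losses. Their main theoretical result (Theorems 1–3 there) is that each of the three losses $L$ satisfies, with high probability,

$$L(S)\le \widehat L_\theta(S)+\text{error}$$

for all convex combinations $S$ of base learners. Here $\widehat L_\theta$ is the training loss after the scores of positive examples are lowered by a margin $\theta$, and the error is governed by the Rademacher complexity of the base learners.

Their proof develops one lemma for distribution functions and another for U-statistics, each through symmetrization, contraction and McDiarmid's inequality. The P@k case further needs a uniform Lévy-distance bound, a comparison of sample and population quantiles, and concentration of the class proportions.

The contributions of the present paper are:

- one lemma that serves all three losses, proved without appeal to the symmetrization, contraction or bounded-differences theorems;
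- a short deterministic argument for P@k that replaces the three further steps above;
- a P@k bound valid for every $\theta>0$ and for all quantile levels at once, with a faster rate.

**Related Work.** Margin bounds for boosting go back to Schapire et al. (1998). Their Rademacher form, obtained by smoothing an indicator, is due to Koltchinskii and Panchenko (2002); see also Bartlett and Mendelson (2002). For a single sample, Lemma 1 below is essentially this classical bound with the textbook constants (Mohri et al., 2018).

The proof of the lemma merges known devices into one pass. These are the ghost point of symmetrization, the pairing of two functions in proofs of contraction (Ledoux and Talagrand, 1991; Meir and Zhang, 2003), and the martingale method (McDiarmid, 1989). Processes whose past terms are data and whose future terms are random signs come from online learning (Cesa-Bianchi and Shamir, 2011; Rakhlin et al., 2012). Writing a U-statistic as an average of iid means is due to Hoeffding (1963, Section 5), and is used for ranking by Clémençon et al. (2008) and Csillag et al. (2022). The deduction of the KS bound from the lemma follows the latter paper.

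For losses with a quantile threshold, Clémençon and Vayatis (2007), Kar et al. (2015) and Vemuri and Srebro (2020) prove VC-type bounds, and Boyd et al. (2012) give margin guarantees for a related criterion. Clémençon and Vayatis also note that a mass constraint ties true positives to false positives, which is the starting point for the P@k argument here. The original P@k proof likewise splits into cases according to the order of two thresholds, but it uses the split to bound the mass between them.

**Organization.** Section 2 outlines the argument. Section 3 states the bounds and recovers the original theorems, and Section 4 concludes. Appendix A contains the complete proofs.

## 2 OVERVIEW OF THE ARGUMENT

All the probability is in Lemma 1, a margin bound for monotone losses. Start from the supremum of a Rademacher sum, and replace its terms one at a time by the deviations of a smoothed loss. A pointwise inequality shows that no replacement increases the expected supremum. This gives a supermartingale that starts at the complexity term and ends at the generalization gap, and Hoeffding's lemma bounds its exponential moment. By convexity, that bound also holds for averages of empirical distributions.

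Each loss then needs one observation.

- **AUC.** The positive-negative pairs split into cyclic matchings, each of which is an iid sample.
- **KS.** At a fixed threshold, the loss is a sum of two error rates.
- **P@k.** If the sample threshold is high, the sample has few true positives above it, by the margin bound at the population threshold. If it is low, the sample has many false positives above it, by the same bound for the other class. Only a fraction $\alpha$ of the sample lies above the sample threshold, so these again leave room for few true positives.

In the last case, it never matters whether the two thresholds are close.

## 3 THEORETICAL RESULTS

**Notation.** The data $(X_i,y_i)_{i=1}^n$ are iid from a distribution $\mathcal D$ on $\mathbb R^p\times\{0,1\}$, and $\widehat{\mathcal D}$ is their empirical distribution. For $c\in\{0,1\}$, let $\mathcal D_c$ be the distribution conditioned on $y=c$. Let $n_c$ be the number of examples with label $c$, and $\widehat{\mathcal D}_c$ their empirical distribution. Given the labels, the two classes are independent iid samples from $\mathcal D_0$ and $\mathcal D_1$. Probabilities and means under a distribution $P$ are written $P\{\cdot\}$ and $P[\cdot]$.

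Fix a nonempty class $\mathcal H$ of measurable functions $\mathbb R^p\to[-1,1]$. Scores $S$ range over its convex hull $\operatorname{conv}(\mathcal H)$. For any class $\mathcal F$, define

$$\mathcal R_m(\mathcal F;P):=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(Z_i)\ \ge 0,$$

where the $Z_i\sim P$ and the uniform signs $\sigma_i$ are all independent. Abbreviate $\mathcal R_m(\mathcal H):=\mathcal R_m(\mathcal H;\mathcal D)$ and $\mathcal R_{m,c}(\mathcal H):=\mathcal R_m(\mathcal H;\mathcal D_c)$. As in Csillag et al. (2022), suprema are assumed measurable. Throughout, $\theta>0$ and $\delta\in(0,1)$ are fixed.

### 3.1 Margin result for AUC loss

The population loss and its margin-adjusted sample version measure misordered pairs:

$$\mathrm{AUC}(S):=(\mathcal D_1\times\mathcal D_0)\{S(x)\le S(x')\},$$
$$\widehat{\mathrm{AUC}}_\theta(S):=(\widehat{\mathcal D}_1\times\widehat{\mathcal D}_0)\{S(x)-\theta\le S(x')\}.$$

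**Theorem 1.** *Condition on any labels with $m:=\min\{n_0,n_1\}>0$. With probability at least $1-\delta$, every $S\in\operatorname{conv}(\mathcal H)$ satisfies*

$$\mathrm{AUC}(S)\le\widehat{\mathrm{AUC}}_\theta(S)+\frac2\theta\big(\mathcal R_{m,0}(\mathcal H)+\mathcal R_{m,1}(\mathcal H)\big)+\sqrt{\frac{\log(1/\delta)}{2m}}.$$

### 3.2 Margin result for KS loss

The KS losses can be written as smallest sums of two error rates:

$$\mathrm{KS}(S):=\inf_{t\in\mathbb R}\big(\mathcal D_0\{S>t\}+\mathcal D_1\{S\le t\}\big),$$
$$\widehat{\mathrm{KS}}_\theta(S):=\inf_{t\in\mathbb R}\big(\widehat{\mathcal D}_0\{S>t\}+\widehat{\mathcal D}_1\{S-\theta\le t\}\big).$$

**Theorem 2.** *Condition on any labels with $n_0,n_1>0$. With probability at least $1-\delta$, every $S\in\operatorname{conv}(\mathcal H)$ satisfies $\mathrm{KS}(S)\le\widehat{\mathrm{KS}}_\theta(S)+\varepsilon_0+\varepsilon_1$, where*

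$$\varepsilon_c:=\frac4\theta\Big(\mathcal R_{n_c,c}(\mathcal H)+\frac1{\sqrt{n_c}}\Big)+\sqrt{\frac{\log(2/\delta)}{2n_c}}.$$

### 3.3 Margin result for P@k loss

For $\alpha\in(0,1)$, let $t_\alpha(S):=\inf\{t:\mathcal D\{S\le t\}\ge1-\alpha\}$, and define $\widehat t_\alpha(S)$ in the same way from $\widehat{\mathcal D}$. The losses are

$$\mathrm{P@k}(S):=1-\mathcal D\{y=1,\ S\ge t_\alpha(S)\},$$
$$\widehat{\mathrm{P@k}}_\theta(S):=1-\widehat{\mathcal D}\{y=1,\ S-\theta\ge\widehat t_\alpha(S)\}.$$

**Theorem 3.** *With probability at least $1-\delta$, for every $S\in\operatorname{conv}(\mathcal H)$ and every $\alpha\in(0,1)$, we have $\mathrm{P@k}(S)\le\widehat{\mathrm{P@k}}_\theta(S)+\varepsilon$, where*

$$\varepsilon:=\frac4\theta\Big(\mathcal R_n(\mathcal H)+\frac1{\sqrt n}\Big)+\sqrt{\frac{\log(2/\delta)}{2n}}.$$

The scores may have ties, both in the sample and in the population.

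### 3.4 Recovering the original bounds

**Corollary 1** (Theorems 1–3 of Csillag et al., 2022). *Conditionally on $m:=\min\{n_0,n_1\}>0$, each of the following holds with probability at least $1-\delta$, simultaneously for all $S\in\operatorname{conv}(\mathcal H)$.*

*(i) For AUC,*
$$\mathrm{AUC}(S)\le\widehat{\mathrm{AUC}}_\theta(S)+\frac4\theta\big(\mathcal R_{m,0}(\mathcal H)+\mathcal R_{m,1}(\mathcal H)\big)+\sqrt{\frac{2\log(1/\delta)}{m}}.$$

*(ii) For KS,*
$$\mathrm{KS}(S)\le\widehat{\mathrm{KS}}_\theta(S)+\sum_{c=0}^1\left(\frac8\theta\Big(\mathcal R_{n_c,c}(\mathcal H)+\frac1{\sqrt{n_c}}\Big)+\sqrt{\frac{\log(2/\delta)}{2n_c}}\right).$$

*(iii) For P@k, put $\delta':=\delta-\delta^2$ and*
$$\bar\eta:=\sqrt{4\mathcal R_n(\mathcal H)+\frac4{\sqrt n}}+\sqrt{\frac{\log(3/\delta')}{n}}.$$
*If $\theta>2\bar\eta$ and $\Pr(m>0)\ge1-\delta$, then*
$$\mathrm{P@k}(S)\le\widehat{\mathrm{P@k}}_\theta(S)+\bar\eta+\frac{4\mathcal R_{n_1,1}(\mathcal H)+4/\sqrt{n_1}}{\theta-2\bar\eta}+\sqrt{\frac{2\log(3/\delta')}{n_1}}+\sqrt{\frac{\log(3/\delta')}{2n}}.$$

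The proof gives (iii) without its last three terms, both conditionally and unconditionally. Even the remaining term $\bar\eta$ is at least $2n^{-1/4}$. By contrast, the error in Theorem 3 is $O(n^{-1/2})$ for fixed $\theta$ and $\delta$ whenever $\mathcal R_n(\mathcal H)=O(n^{-1/2})$, as is the case for stumps. Moreover, at ExactBoost's default margin $\theta=0.05$, the hypothesis $\theta>2\bar\eta$ requires $n>4\times10^7$, while Theorem 3 has no such restriction.

## 4 CONCLUSION

The three margin theorems behind ExactBoost follow from one supermartingale. Non-decomposability enters only through deterministic facts: pairs split into matchings, an infimum preserves a uniform inequality, and true and false positives share a fixed total mass. The last of these removes quantile estimation from the analysis of P@k, which both shortens the proof and strengthens the bound.

## A Proofs and technical results

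The one quoted result is **Hoeffding's lemma** (Hoeffding, 1963): if a random variable $W$ takes values in an interval of length 1, then $\mathbb E e^{\lambda W}\le e^{\lambda\mathbb EW+\lambda^2/8}$ for all $\lambda>0$.

### A.1 Technical results

#### A.1.1 A margin lemma

**Lemma 1.** *Let $P$ be a distribution on a space $\mathcal Z$, and $\mathcal F$ a nonempty, uniformly bounded class of measurable real functions on $\mathcal Z$. Let $\ell:\mathcal Z\times\mathbb R\to[0,1]$ be measurable and nonincreasing in its second argument. Let $\widehat P$ be the average of the empirical distributions of a fixed finite number of samples, each consisting of $m$ iid draws from $P$. Different samples may be dependent. Then, for any $\gamma>0$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$P[\ell(z,f(z))]\le\widehat P[\ell(z,f(z)-\gamma)]+\frac2\gamma\mathcal R_m(\mathcal F;P)+\sqrt{\frac{\log(1/\delta)}{2m}}.$$

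*Proof.* Put $\psi_f(z):=\frac1\gamma\int_{f(z)-\gamma}^{f(z)}\ell(z,s)\,ds$. Since $\ell$ is nonincreasing with values in $[0,1]$,

$$\ell(z,f(z))\le\psi_f(z)\le\ell(z,f(z)-\gamma),\qquad|\psi_f(z)-\psi_g(z)|\le\frac{|f(z)-g(z)|}\gamma.\tag{1}$$

It therefore suffices to bound $\Delta(\widehat P)$, where $\Delta(Q):=\sup_f(P[\psi_f]-Q[\psi_f])$.

*Replacing one term.* Let $Z\sim P$ and let $\sigma$ be an independent uniform sign. We claim that, for every bounded $A:\mathcal F\to\mathbb R$,

$$\mathbb E\sup_f\big\{A(f)+P[\psi_f]-\psi_f(Z)\big\}\le\mathbb E\sup_f\Big\{A(f)+\frac2\gamma\sigma f(Z)\Big\}.\tag{2}$$

Averaging over the two values of $\sigma$ shows that the right side is $\mathbb EB(Z)$, where

$$B(z):=\sup_{f,g}\Big\{\frac{A(f)+A(g)}2+\frac{|f(z)-g(z)|}\gamma\Big\}.$$

(The absolute value changes nothing, as $f$ and $g$ can be exchanged.) By (1), for all $f,g,z,z'$,

$$\big\{A(f)+\psi_f(z')-\psi_f(z)\big\}+\big\{A(g)+\psi_g(z)-\psi_g(z')\big\}\le B(z)+B(z').$$

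Take suprema over $f$ and $g$, and integrate over independent $z,z'\sim P$. By Jensen's inequality, each of the two terms on the left contributes at least the left side of (2). This proves the claim.

*Replacing all terms.* Let $Z_1,\dots,Z_m$ be iid from $P$, with empirical distribution $P_m$, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. For $0\le k\le m$, define

$$V_k:=\mathbb E\bigg[\sup_f\Big\{\sum_{i\le k}\big(P[\psi_f]-\psi_f(Z_i)\big)+\frac2\gamma\sum_{i>k}\sigma_if(Z_i)\Big\}\ \bigg|\ Z_1,\dots,Z_k\bigg].$$

Then $V_0=\frac{2m}\gamma\mathcal R_m(\mathcal F;P)$ and $V_m=m\Delta(P_m)$. Fix the variables with index $i\ne k$, apply (2) with $A(f)$ equal to the sum of their terms, and average over those with $i>k$. This gives

$$\mathbb E[V_k\mid Z_1,\dots,Z_{k-1}]\le V_{k-1}.$$

Changing $Z_k$ alone moves $V_k$ by at most 1, because $0\le\psi_f\le1$. Hoeffding's lemma, applied conditionally for $k=m,\dots,1$, thus yields

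$$\mathbb E e^{\lambda m\Delta(P_m)}\le e^{\lambda V_0+m\lambda^2/8}\qquad(\lambda>0).$$

The map $Q\mapsto e^{\lambda m\Delta(Q)}$ is convex, so the same bound holds with $\widehat P$ in place of $P_m$. Markov's inequality with $\lambda=4u$ gives

$$\Pr\{\Delta(\widehat P)>V_0/m+u\}\le e^{-2mu^2}.$$

Take $u=\sqrt{\log(1/\delta)/(2m)}$. □

#### A.1.2 Two classes of margins

The lemma will be applied to

$$\mathcal F_{\rm pair}:=\{(x,x')\mapsto S(x)-S(x')\ :\ S\in\operatorname{conv}(\mathcal H)\},$$
$$\mathcal F_{\rm thr}:=\{(x,y)\mapsto(2y-1)(S(x)-t)\ :\ S\in\operatorname{conv}(\mathcal H),\ |t|\le1\}.$$

For any distribution $P$ of $(X,y)$, their complexities satisfy

$$\mathcal R_m(\mathcal F_{\rm pair};\mathcal D_1\times\mathcal D_0)\le\mathcal R_{m,1}(\mathcal H)+\mathcal R_{m,0}(\mathcal H),\tag{3}$$
$$\mathcal R_m(\mathcal F_{\rm thr};P)\le\mathcal R_m(\mathcal H;P)+m^{-1/2}.\tag{4}$$

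To see this, split each supremum into two. The factors $-1$ and $2y_i-1$ can be absorbed into the signs $\sigma_i$, and a linear functional has the same supremum over $\operatorname{conv}(\mathcal H)$ as over $\mathcal H$. In (4), the threshold contributes $\mathbb E|m^{-1}\sum_i\sigma_i|\le m^{-1/2}$.

### A.2 Proofs of the results in the paper

*Proof of Theorem 1.* Suppose $m=n_1\le n_0$; the other case is symmetric. List the positive examples as $U_1,\dots,U_m$, and the negative ones as $W_j$ with $j$ taken modulo $n_0$. For each residue $r$, the pairs $(U_i,W_{i+r})_{i=1}^m$ are iid from $\mathcal D_1\times\mathcal D_0$. Every positive-negative pair occurs for exactly one $r$, so the empirical distributions of these $n_0$ samples average to $\widehat{\mathcal D}_1\times\widehat{\mathcal D}_0$. Apply Lemma 1 to $\mathcal F_{\rm pair}$ with $\ell(z,s)=\mathbf 1_{[s\le0]}$ and $\gamma=\theta$, and use (3). □

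*Proof of Theorem 2.* Let $\gamma=\theta/2$. Apply Lemma 1 to $\mathcal F_{\rm thr}$ twice, with $\delta/2$ in place of $\delta$: under $\mathcal D_0$ with $\ell=\mathbf 1_{[s<0]}$, and under $\mathcal D_1$ with $\ell=\mathbf 1_{[s\le0]}$. Add the two bounds and use (4). With probability at least $1-\delta$, for all $S$ and all $|t|\le1$,

$$\mathrm{KS}(S)\le\widehat{\mathcal D}_0\{S>t-\gamma\}+\widehat{\mathcal D}_1\{S\le t+\gamma\}+\varepsilon_0+\varepsilon_1.$$

This also holds for $|t|>1$, since one of the empirical terms then equals 1 and $\mathrm{KS}(S)\le1$. The infimum of the right side over $t$ is $\widehat{\mathrm{KS}}_\theta(S)+\varepsilon_0+\varepsilon_1$. □

*Proof of Theorem 3.* Let $\gamma=\theta/2$. Apply Lemma 1 to $\mathcal F_{\rm thr}$ twice under $\mathcal D$, with $\delta/2$ in place of $\delta$, taking $\ell=1-y\mathbf 1_{[s\ge0]}$ and $\ell=(1-y)\mathbf 1_{[s\le0]}$. By (4), with probability at least $1-\delta$, for all $S$ and all $|t|\le1$,

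$$\widehat{\mathcal D}\{y=1,\ S\ge t+\gamma\}\le\mathcal D\{y=1,\ S\ge t\}+\varepsilon,\tag{5}$$
$$\widehat{\mathcal D}\{y=0,\ S\ge t-\gamma\}\ge\mathcal D\{y=0,\ S\ge t\}-\varepsilon.\tag{6}$$

On this event, fix $S$ and $\alpha$. Put $t=t_\alpha(S)\in[-1,1]$ and $\widehat t=\widehat t_\alpha(S)$. The definition of the quantiles gives

$$\widehat{\mathcal D}\{S>\widehat t\}\le\alpha\le\mathcal D\{S\ge t\}.\tag{7}$$

We must show that $q:=\widehat{\mathcal D}\{y=1,\ S\ge\widehat t+\theta\}$ is at most $\mathcal D\{y=1,\ S\ge t\}+\varepsilon$.

If $\widehat t\ge t-\gamma$, then $\widehat t+\theta\ge t+\gamma$, and this follows from (5).

If $\widehat t<t-\gamma$, then $\{y=1,\ S\ge\widehat t+\theta\}$ and $\{y=0,\ S\ge t-\gamma\}$ are disjoint subsets of $\{S>\widehat t\}$. By (7) and (6),

$$\begin{aligned}q&\le\widehat{\mathcal D}\{S>\widehat t\}-\widehat{\mathcal D}\{y=0,\ S\ge t-\gamma\}\\&\le\mathcal D\{S\ge t\}-\mathcal D\{y=0,\ S\ge t\}+\varepsilon\\&=\mathcal D\{y=1,\ S\ge t\}+\varepsilon.\qquad\square\end{aligned}$$

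*Proof of Corollary 1.* The errors in Theorems 1 and 2 are, term by term, at most those in (i) and (ii). Averaging over labels with $m>0$ proves these two parts.

For (iii), let $\rho:=\mathcal R_n(\mathcal H)+n^{-1/2}$, so that $\theta>2\bar\eta\ge4\sqrt\rho$. Theorem 3 with $\delta'$ in place of $\delta$ has error

$$\frac{4\rho}\theta+\sqrt{\frac{\log(2/\delta')}{2n}}\le\sqrt\rho+\sqrt{\frac{\log(3/\delta')}{n}}\le\bar\eta.$$

Its failure probability is at most $\delta'\le\delta$ unconditionally, and at most $\delta'/(1-\delta)=\delta$ given $m>0$. The remaining terms in (iii) are nonnegative. □
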